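\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tL}{\widetilde L}

\title[Sparse coercivity and algebraic independence]{Sparse Coercivity and Algebraic Independence of Trajectories in Generic Damped and Forced Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Learning a sparse differential equation from snapshots requires the dictionary matrix to be coercive on sparse subsets. Schaeffer, Tran and Ward proved this property in one dimension and asked which dynamics produce it in general. We answer the question for polynomial systems in dimension $n\ge2$ with generic coefficients and any sparsity pattern in which each equation has a constant term and a linear damping term. If the pattern is nonlinear and strongly connected, then the coordinates of any finite set of distinct nonconstant solutions are algebraically independent. Both conditions are necessary. The theorem covers every nonconstant trajectory, including limit cycles, and also sources that differ in a generic bifurcation parameter. It follows that any $s$ distinct non-equilibrium snapshots give a dictionary that is coercive on $s$-sparse vectors, for all common time shifts outside a discrete set. Under the same conditions, $ms+1$ exact snapshots identify an $s$-term equation shared by $m$ sources.
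\end{abstract}

\maketitle

\section{Introduction}

A standard way to learn governing equations is to evaluate a dictionary of monomials on snapshots of the state, and then to look for a few columns that reproduce the velocities \cite{BPK}. Guarantees for this approach require small sets of columns to be linearly independent. The difficulty is that the snapshots are produced by the unknown flow, which may confine them to an algebraic variety or tie one snapshot to the next.

Schaeffer, Tran and Ward \cite{STW} considered several sources that share a sparsity pattern and differ in their coefficients. The convergence of their group-sparse method rests on coercivity of the dictionary on sparse subsets. In one dimension they proved that $s$ distinct positive snapshots give coercivity on sets of $s$ columns, whatever the degree of the dictionary. In three dimensions they exhibited a limit cycle lying almost on a quadric. They left open the problem of characterizing the dynamics for which sparse coercivity holds.

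In this work we solve that problem for generic coefficients, over all patterns in which each equation contains a forcing term and a damping term. The answer can be read from the pattern: there must be a nonlinear term, and every variable must influence every other, directly or indirectly. Under these conditions there is no polynomial relation at all among distinct nonconstant solutions (Theorem~\ref{thm:main}). Time translates of a solution are again solutions, so the result applies to the snapshots $x(t_1+\tau),\dots,x(t_s+\tau)$ of a single trajectory, for every sampling schedule that does not repeat a state. Only a discrete set of starting times $\tau$ must be excluded. The results are qualitative, and we do not estimate the coercivity constant.

Several earlier works give recovery guarantees under assumptions on the data. In \cite{TW} the trajectory is chaotic, and in \cite{STW2} the initial states are random. In \cite{Sh}, discoverability from one trajectory is deduced from chaos on an attractor of large dimension, and is related to the absence of semi-invariants. A zero-one law for identification from a single experiment is proved in \cite{BHOT}, and \cite{CBK} shows that sparsity can destroy identifiability for linear systems. Here the assumptions concern the equations, and the conclusion holds for every nonconstant trajectory.

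The closest results come from the theory of foliations and from differential algebra. Jouanolou \cite{Jo} proved that a generic foliation of the projective plane of degree at least two has no algebraic leaf, and this was extended to higher dimensions in \cite{LS,CP}. Jaoui \cite{Ja} proved that for generic polynomial systems of degree and dimension at least two, any algebraic dependence among solutions is already visible on a pair (see also \cite{FJM}). He asked whether dependent pairs can occur \cite[Question 1.5.2]{Ja}. These theorems require every monomial up to the given degree to be present. They give no information on a sparse pattern, which is a proper linear subspace of the coefficient space and is typically very degenerate at infinity.

Our main task is therefore to prove a Jouanolou theorem for sparse patterns (Theorem~\ref{thm:jou}). We then use Jaoui's criterion to reduce to pairs of solutions, and we exclude dependent pairs at a saddle-node bifurcation. The proofs borrow Poincar\'e's use of small divisors, the counterterms of Moser \cite{Mo}, and the Laurent series method of Eremenko \cite{Er}.

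Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:guarantees} states the main theorem and derives the guarantees for learning. The proof occupies Sections~\ref{sec:varieties} and~\ref{sec:pairs}, with two propositions deferred to the Appendix. Examples are given in Section~\ref{sec:examples} and concluding remarks in Section~\ref{sec:conclusion}.

\section{Problem Statement}\label{sec:problem}

Let $n\ge2$. A \emph{pattern} is a list $S=(S_1,\dots,S_n)$ of finite sets of exponents in $\mathbb N^n$. Throughout, the pattern is \emph{damped and forced}, meaning that $S_j$ contains $0$ and the unit vector $e_j$. The systems with this pattern are
\begin{equation}\label{eq:system}
\dot x_j=f_j(x)=b_j+\lambda_jx_j+\sum_{a\in S_j\setminus\{0,e_j\}}u_{j,a}\,x^a,\qquad j\in[n]=\{1,\dots,n\}.
\end{equation}
No sign is imposed on any coefficient. These vector fields form a complex vector space $E$ of dimension $N=\sum_j|S_j|$. We write $E_0$ for the subspace $u=0$.

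Draw an arrow $i\to j$, for $i\neq j$, if $a_i>0$ for some $a\in S_j$. The pattern is \emph{strongly connected} if this directed graph is. It is \emph{nonlinear} if some exponent has total degree at least two.

A field $f\in E$ is \emph{generic} if its $N$ coefficients are algebraically independent over $\Q$. To model several sources, designate any nonempty set of coefficients as bifurcation parameters, and let $f^{(1)},\dots,f^{(m)}\in E$ share the remaining coefficients. They form a \emph{generic family} if the shared coefficients and the $m$ lists of bifurcation parameters are together algebraically independent over $\Q$. Almost every real choice has this property.

The pairs $(f,x)$ with $f(x)=0$ form a variety of dimension $N$, since one can solve for $b$. Hence a generic field has finitely many equilibria, and they are algebraic over its coefficients.

Source $i$ supplies $\ell_i$ \emph{snapshots}. These are distinct states, none of which is an equilibrium of $f^{(i)}$. They may come from one trajectory or from several. We let all snapshots flow for a common time $\tau$, in an open interval around $0$ on which the solutions exist. For samples $x(t_k)$ of one trajectory this produces $x(t_k+\tau)$, so $\tau$ is the time at which the recording starts.

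Let $D^{(i)}(\tau)$ be the matrix of values of all monomials of degree at most $p$ at these states. It has $\ell_i$ rows and $\overline n=\binom{n+p}{n}$ columns. We call it \emph{$s$-coercive} if there is $\delta>0$ such that
\[
\|D^{(i)}(\tau)c\|_2\ge\delta\|c\|_2\quad\text{whenever $c$ has at most $s$ nonzero entries.}
\]
Let $V_j^{(i)}(\tau)$ be the vector of exact velocities $f_j^{(i)}$ at the same states. The group-sparse problem of \cite{STW} is
\begin{equation}\label{eq:group}
\min_{C}\ \sum_{i=1}^m\|D^{(i)}(\tau)c^{(i)}-V_j^{(i)}(\tau)\|_2^2+\gamma\|C\|_{2,0},
\end{equation}
where $C$ has columns $c^{(i)}$ and $\|C\|_{2,0}$ counts its nonzero rows.

\section{Coercivity Guarantees}\label{sec:guarantees}

Solutions may be complex, and are regarded as analytic germs at $t=0$.

\begin{theorem}\label{thm:main}
For a damped and forced pattern in dimension $n\ge2$, the following are equivalent.
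\begin{enumerate}
\item[(a)] The pattern is nonlinear and strongly connected.
\item[(b)] For generic $f\in E$, no nonzero polynomial vanishes along a nonconstant solution.
\item[(c)] Let $x^1(t),\dots,x^r(t)$ be nonconstant solutions of members of a generic family, where solutions of the same member are distinct. Then their $rn$ coordinates are algebraically independent over $\C$.
\end{enumerate}
\end{theorem}

Clearly (c) implies (b). To see that (b) implies (a), note that a generic system of the form \eqref{eq:system} has a nondegenerate equilibrium, because this is true near a nonsingular diagonal system. If the pattern is linear, an eigenline through the equilibrium carries a nonconstant solution. If the pattern is not strongly connected, some nonempty proper set of variables obeys a closed subsystem, and these variables can rest at an equilibrium while the others move.

In both cases an affine function vanishes on a nonconstant solution, so $(n+1)$-coercivity fails however many snapshots are taken from it. These solutions can be chosen real on an open set of real coefficients. The implication from (a) to (c) is proved in the next two sections. We first record its consequences.

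\begin{corollary}\label{cor:coercive}
Consider a generic family whose pattern is damped, forced, nonlinear and strongly connected. Fix any snapshots and any degree $p$. For all $\tau$ outside a discrete set, every square submatrix of every $D^{(i)}(\tau)$ is invertible. In particular, $D^{(i)}(\tau)$ is $s$-coercive whenever $\ell_i\ge s$.
\end{corollary}

\begin{proof}
If $g_1,\dots,g_r$ are linearly independent polynomials, then $\det(g_l(x^k))$ is a nonzero polynomial in the points $x^1,\dots,x^r$. By Theorem~\ref{thm:main}(c), substituting distinct nonconstant solutions gives a nonzero analytic function of $\tau$. Apply this to each of the finitely many minors.
\end{proof}

This is the analogue in higher dimensions of \cite[Proposition 3.2]{STW}, with the same number of snapshots. Some values of $\tau$ must be excluded, since two distinct points of $\R^n$ can share a coordinate.

\begin{corollary}\label{cor:recovery}
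In the same setting, suppose that the dictionary contains the $s=|S_j|$ monomials of the $j$th equation, that $\ell_1\ge s+1$, and that $\ell_i\ge s$ for all $i$. For each $\tau$ outside a discrete set and all sufficiently small $\gamma>0$, the true coefficient matrix is the unique global minimizer of \eqref{eq:group}.
\end{corollary}

\begin{proof}
Let $T\ne S_j$ be a set of at most $s$ columns. Then $f_j^{(1)}$ and the monomials in $T$ are linearly independent. By the preceding proof, outside a discrete set of $\tau$, every matrix with such a row support has squared residual at least some $\rho>0$. Take $\gamma<\rho/s$. The true matrix has objective value $\gamma s$, and matrices with more than $s$ nonzero rows have a larger value. On the support $S_j$, only the true matrix has zero residual, by Corollary~\ref{cor:coercive}.
\end{proof}

The total $ms+1$ is optimal when $\overline n>s$. A source with fewer than $s$ snapshots does not determine its coefficients, and if every source has exactly $s$, then every set of $s$ columns fits the data. Counts of this size are familiar for independent Gaussian measurements \cite{Ba}.

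\section{Invariant Varieties}\label{sec:varieties}

In this section and the next, the pattern is nonlinear and strongly connected.

\begin{theorem}\label{thm:jou}
For a damped, forced, nonlinear and strongly connected pattern, a generic $f\in E$ has no irreducible invariant subvariety $V\subset\C^n$ with $0<\dim V<n$.
\end{theorem}

Suppose that $V$ exists. Put $d=\dim V$ and $k=n-d$. We will degenerate $V$ to a diagonal system and show that the nonlinear terms cannot be switched back on.

Let $h(p)=O(p^d)$ be the dimension of the space of polynomials of degree at most $p$ restricted to $V$. Call a pair consisting of a polynomial vector field on $\C^n$ and an initial state \emph{thin} if, for every $p$, the polynomials of degree at most $p$ span a space of dimension at most $h(p)$ along its solution. A thin solution generates a field of transcendence degree at most $d$.

Thinness is a collection of rank conditions on Taylor coefficients, so it is a Zariski closed condition defined over $\Q$. It is preserved by affine changes of coordinates and by scaling the vector field.

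In a smooth family of pairs, we say that the thin locus is \emph{large} at a point if it contains the point and has codimension at most $k$ there. We use three standard facts from dimension theory.
\begin{enumerate}
\item[(D1)] Largeness at a point passes to smooth subfamilies through that point.
\item[(D2)] Suppose that the family depends polynomially on a further parameter $\eps$. If the thin locus is large at a given point for each $\eps\ne0$, then it is large there for $\eps=0$, and also in the total family.
\item[(D3)] Let $\mathcal U$ be an analytic germ of codimension at most $k$, and let $u$ be part of a coordinate system centered at its base point. If $\mathcal U\cap\{u=0\}$ has codimension at least $k$ in $\{u=0\}$, then $u$ takes all small values on $\mathcal U$.
\end{enumerate}

\subsection{Diagonal systems}

Let $I\subset[n]$, and let $L\subset\C^I$ be a $d$-dimensional subspace defined over $\Q$ and contained in no coordinate hyperplane. Put $\tL=L\oplus\C^{[n]\setminus I}$ and
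\[
X_{I,L}=\{(b,\lambda,x)\in E_0\times\C^n:\ \lambda\in\tL,\ \ b_l+\lambda_lx_l=0\text{ for }l\notin I\}.
\]
This variety is irreducible of codimension $k$. A point of $\tL$ is \emph{very general} if it lies in no smaller subspace defined over $\Q$.

\begin{lemma}\label{lem:diag}
Every component of the thin locus in $E_0\times\C^n$ has codimension at least $k$. Those of codimension $k$ have the form $X_{I,L}$.
\end{lemma}

\begin{proof}
Take a generic point of the component over $\overline\Q$. Let $I=\{l:b_l+\lambda_lx_l\ne0\}$, and let $L$ be the smallest rational subspace containing $\lambda_I$. The solution generates the field $\C(e^{\lambda_lt}:l\in I)$, with $t$ adjoined if $\lambda_l=0$ for some $l\in I$. Thus $\dim L\le d$, and the inequality is strict in the latter case. The component satisfies the equations defining $X_{I,L}$, which cut out an irreducible set of codimension $n-\dim L$.
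\end{proof}

Call $(I,L)$ \emph{admissible} if the thin locus in $E\times\C^n$ is large along $X_{I,L}$. Admissible pairs exist. Indeed, the Zariski closure of $\{f\}\times V$ over $\overline\Q$ is thin and has dimension at least $N+d$. A component of the thin locus containing it is stable under scaling the vector field, so it contains a pair $(0,x)$. It therefore meets $E_0\times\C^n$, necessarily in codimension at most $k$, and Lemma~\ref{lem:diag} applies.

\emph{From now on, $(I,L)$ is an admissible pair with $|I|$ minimal.}

Both $E_0$ and $X_{I,L}$ are preserved by affine changes of the individual coordinates. Together with (D1) and (D2), this gives the following transfer principle.

\begin{lemma}\label{lem:transfer}
Let $g_1^\eps,\dots,g_r^\eps$ be vector fields depending polynomially on $\eps$. Suppose that for each $\eps\neq0$, one affine change of the individual coordinates carries them all into $E$. Then in the family $g_0+\sum u_\alpha g_\alpha^\eps$, $g_0\in E_0$, with arbitrary initial state, the thin locus is large along $X_{I,L}\times\{u=0\}$. This holds for each fixed $\eps$, including $0$, and also with $\eps$ variable.
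\end{lemma}

The substitution $x=\mathbf 1+\eps y$, where $\mathbf 1=(1,\dots,1)$, gives the main example:
\begin{equation}\label{eq:zoom}
\dot y_j=b_j+\lambda_jy_j+\sum_a u_{j,a}\frac{(\mathbf 1+\eps y)^a-1}{\eps}.
\end{equation}
For $b=0$ and $\eps=0$, this is $\dot y=Jy$ with $J=\diag(\lambda)+\sum u_{j,a}e_ja^T$.

\begin{lemma}\label{lem:linear}
Let $J^0$ have spectrum $\lambda^0$, a very general point of $\tL$. Let $y^0$ have a nonzero spectral projection for each $\lambda_l^0$, $l\in I$. If $(J,y)$ is thin and close to $(J^0,y^0)$, then $e^{tJ}y$ is a combination with constant coefficients of the functions $e^{\omega_lt}$, $l\in I$, for some $\omega\in L$ close to $\lambda_I^0$.
\end{lemma}

\begin{proof}
The span of the coordinates of $e^{tJ}y$ is closed under differentiation. So it contains $e^{\theta t}$ for every exponent $\theta$ that occurs, and it contains $te^{\theta t}$ if $\theta$ occurs with a nonconstant polynomial factor. Choose $M$ with $\binom{M+d+1}{d+1}>h(M)$. Any $d+1$ functions in the span satisfy a polynomial relation of degree at most $M$. For exponentials, this means an integer relation among the exponents with coefficients bounded by $M$. There are finitely many such relations, so near $\lambda^0$ only those valid at $\lambda^0$ can hold.

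Choose $d$ indices $l\in I$ that give coordinates on $L$. For each, choose an exponent $\omega_l$ near $\lambda_l^0$ that occurs, and extend these to $\omega\in L$. Any other exponent $\theta$ that occurs is close to some $\lambda_j^0$. Its relation with the $d$ chosen exponents forces $j\in I$ and $\theta=\omega_j$. Finally, $te^{\theta t}$ and the $d$ chosen exponentials satisfy no relation of degree at most $M$, so polynomial factors do not occur.
\end{proof}

\begin{lemma}\label{lem:distinct}
The $n$ coordinate functions on $\tL$ are pairwise distinct.
\end{lemma}

\begin{proof}
Let $\lambda^0\in\tL$ be very general. Suppose that for some $j$ the set $K=\{l:\lambda^0_l=\lambda^0_j\}$ has at least two elements. Then $K\subset I$. In the family \eqref{eq:zoom}, take a component $\mathcal U$ of the thin locus, of codimension at most $k$, containing $X_{I,L}\times\C_\eps$. Every component of $\mathcal U\cap\{u=0\}$ has the form $X_{I',L'}\times\C_\eps$, and setting $\eps=1$ shows that $(I',L')$ is admissible.

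Consider the point with $b=0$, $u=0$, $\eps=0$, $\lambda=\lambda^0$, and $y$ the indicator vector of $I\setminus\{j\}$. If it lies on $X_{I',L'}\times\C_\eps$, then $I'\supset I\setminus\{j\}$. Also $I'\subset I$, since $\lambda^0_{I\setminus\{j\}}$ already has rational rank $d$. Minimality gives $(I',L')=(I,L)$. Hence $\mathcal U\cap\{u=0\}$ coincides with $X_{I,L}\times\C_\eps$ near this point.

Take a shortest path $l_0\to\dots\to l_r=j$ from $K\setminus\{j\}$ to $j$, and exponents $a^\alpha\in S_{l_\alpha}$ realizing its arrows. Restrict to $b=0$, $\eps=0$ and
\[
J=\diag(\lambda)+\sigma\sum_{\alpha=1}^re_{l_\alpha}(a^\alpha)^T .
\]
Let $w$ be the spectral projection of $y$ for the eigenvalues near $\lambda_j^0$, and restrict further to the smooth hypersurface $w_j=0$. At $\sigma=0$ this hypersurface is $y_j=0$, and $\mathcal U$ has codimension $k$ in it. By (D3), there are thin points arbitrarily close to the base point with $\sigma\ne0$ and $w_j=0$. By Lemma~\ref{lem:linear}, $Jw=\omega w$ for some $\omega$ near $\lambda_j^0$.

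The entries of $w$ are close to $1$ on $K\setminus\{j\}$, and they vanish off the union of $K$ and the path. For $1\le\alpha<r$ we have $l_\alpha\notin K$ and
\[
(\omega-\lambda_{l_\alpha})w_{l_\alpha}=\sigma\,a^\alpha\cdot w .
\]
Since the path is shortest, for $\alpha\ge2$ the exponent $a^\alpha$ involves neither $K\setminus\{j\}$ nor any $l_\beta$ with $\beta<\alpha-1$. In the unknowns $\sigma^{-\alpha}w_{l_\alpha}$, these equations are a small perturbation of a triangular system, and each unknown tends to a nonzero limit. Row $j$ now reads $0=\sigma\,a^r\cdot w=\sigma^r(C+o(1))$ with $C\ne0$, a contradiction.
\end{proof}

\subsection{Small divisors}

Consider the fields in $E$ with an equilibrium at $\mathbf 1$, that is, \eqref{eq:zoom} with $b=0$ and $\eps=1$. The triples $(\lambda,u,\mu)$ for which $\mu\in\tL$ is an ordered spectrum of $J$ form a variety. Near the points $(\mu,0,\mu)$ with distinct $\mu_l$, it is smooth with coordinates $(\mu,u)$. Let $\mathcal P$ be the irreducible component containing these points. Normalize the eigenvector $r_l$ for $\mu_l$ to have $l$th entry $1$, and let $\zeta_1,\dots,\zeta_n$ be the coordinates of $y$ in this basis.

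Choose a vertex $\varphi$ of the polyhedron $\{\varphi\in L\cap\R^I:\varphi_l\le1\text{ for all }l\}$. There is a set $B\subset I$ of $d$ indices that give coordinates on $L$ and satisfy $\varphi_l=1$. Evaluating at $\varphi$ shows that no coordinate function $\mu_j$ on $\tL$ is a sum of two or more of the $\mu_l$, $l\in B$, with repetitions allowed. So at a generic point of $\mathcal P$, there is a unique formal series
\[
\Psi(\xi_B)=\sum_{l\in B}\xi_lr_l+\cdots,\qquad \sum_{l\in B}\mu_l\xi_l\frac{\partial\Psi}{\partial\xi_l}=f(\mathbf 1+\Psi).
\]
Its image is a formal graph $\zeta_j=H_j(\zeta_B)$, $j\notin B$, where the $H_j$ have no constant or linear terms.

\begin{proposition}\label{prop:algebraic}
The power series $H_j$ are algebraic over the function field of $\mathcal P$.
\end{proposition}

The proof is in the Appendix. By Eisenstein's theorem, the coefficients of an algebraic power series lie in a finitely generated ring. (The case of several variables follows by applying the one-variable theorem to $H(z\zeta)$ and inverting the leading coefficient of the common denominator.) Hence \emph{all} coefficients of the $H_j$ are regular on one dense Zariski open set $\mathcal P^\circ\subset\mathcal P$.

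To contradict this, we need infinitely many resonances at which no cancellation occurs. Let $\bar x$ be an equilibrium of $f$, and write $f(\bar x+y)=Jy+G(y)$ with $G$ of order at least two. Denote the eigenvalues and the right and left eigenvectors of $J$ by $\mu_l$, $r_l$ and $\pi_l$. The $i$th \emph{separatrix} $\Gamma(z)=\bar x+\sum_{q\ge1}\Gamma_qz^q$ solves $\mu_iz\Gamma'=f(\Gamma)$ with $\Gamma_1=r_i$. Thus
\begin{equation}\label{eq:sep}
(q\mu_i-J)\Gamma_q=G_q,\qquad \pi_j\cdot\Gamma_q=\frac{\pi_j\cdot G_q}{q\mu_i-\mu_j}\qquad(q\ge2),
\end{equation}
where $G_q$ is the coefficient of $z^q$ in $G(\Gamma_1z+\dots+\Gamma_{q-1}z^{q-1})$.

\begin{lemma}\label{lem:positive}
Let $\mu^*\in\R^n$ have distinct entries, and let $\mu_i^*<\mu_j^*$ be consecutive ones. Let $\Sigma$ be diagonal, with $\Sigma_{ll}=1$ if $\mu_l^*\le\mu_i^*$ and $\Sigma_{ll}=-1$ otherwise. Suppose that $f\in E$ and its equilibrium $\bar x$ are real, that $(\lambda,u,\bar x)$ is close to $(\mu^*,0,\mathbf 1)$, and that $\Sigma_{ll}u_{l,a}>0$ for all $l,a$. Then $r_i$, $\Sigma\pi_i$ and $\Sigma\pi_j$ can be chosen with positive entries. If moreover $\mu_j=q\mu_i$ for an integer $q\ge2$, then $\Gamma_1,\dots,\Gamma_{q-1}$ are regular at $f$ and $\pi_j\cdot G_q>0$.
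\end{lemma}

\begin{proof}
The matrix $M(\theta)=\Sigma(\theta-J)$ has nonpositive off-diagonal entries, and it is irreducible because the pattern is strongly connected. By the Perron--Frobenius theorem, its eigenvalue of least real part is real and simple, with positive left and right eigenvectors. This eigenvalue is positive at the midpoint of $(\mu_i,\mu_j)$, where $M$ is close to a positive diagonal matrix. Since $M$ is invertible on the interval and singular at its ends, the eigenvalue is positive on the interval and zero at the ends. This proves the first claim. It also shows that $(\theta-J)^{-1}\Sigma=M(\theta)^{-1}$ has positive entries for $\mu_i<\theta<\mu_j$.

The polynomial map $\Sigma G$ has nonnegative coefficients. Its quadratic part is nonzero because the pattern is nonlinear and $\bar x>0$. By induction in \eqref{eq:sep}, the vectors $\Gamma_1,\dots,\Gamma_{q-1}$ are positive, and $\Sigma G_q$ is nonnegative and nonzero. Therefore $\pi_j\cdot G_q=\Sigma\pi_j\cdot\Sigma G_q>0$.
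\end{proof}

\begin{proposition}\label{prop:curve}
We have $d=1$ and $I=[n]$.
\end{proposition}

\begin{proof}
Suppose not. We first find $i\in B$ and a real $\psi\in\tL$ such that $\psi_i=0$, the other entries in $B$ are nonzero, and the least positive entry of $\psi$ exists and is attained only outside $B$.

If $I\ne[n]$, give a small positive value to a coordinate outside $I$. If $I=[n]$ and $d\ge2$, take $j_0\notin B$ and write $\mu_{j_0}=\sum_{l\in B}\alpha_l\mu_l$ on $L$. We have $\sum\alpha_l=\varphi_{j_0}\le1$, and $\alpha$ is neither zero nor a unit vector. So some $\alpha_l$ is negative or lies in $(0,1)$. Choose $i\in B\setminus\{l\}$, put $\psi_l=\operatorname{sign}\alpha_l$, and give the entries in $B\setminus\{i,l\}$ small negative values. Then $\psi_{j_0}$ is positive and smaller than any positive entry in $B$.

After a small perturbation, $\psi_l=0$ only when $\mu_l=\rho\mu_i$ on $\tL$ for a constant $\rho$. For $l\ne i$ we then have $\rho=\varphi_l<1$, by Lemma~\ref{lem:distinct}. Take a real $\chi\in\tL$ with distinct entries and $\chi_i=1$, and put $\mu^*=\psi+\sigma\chi$. For small $\sigma>0$, the entries of $\mu^*$ are distinct, and the next one above $\mu_i^*=\sigma$ is $\mu_j^*$ for a fixed $j\notin B$. As $\sigma\to0$, the ratio $\mu_j^*/\mu_i^*$ passes through every large integer $q$.

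The hypersurface germs $\mu_j=q\mu_i$ at the corresponding points $(\mu^*,0,\mu^*)$ of $\mathcal P$ have distinct Zariski closures. So one of them meets $\mathcal P^\circ$. Its real points with $\Sigma_{ll}u_{l,a}>0$ lie in no proper analytic subset, so one of these is in $\mathcal P^\circ$.

Now $\Gamma(z)=\mathbf 1+\Psi(ze_i)$. Compare coefficients of $z^q$ in the identity $\zeta_j=H_j(\zeta_B)$ along this curve. By Lemma~\ref{lem:positive} and \eqref{eq:sep}, the left side has a pole at the chosen point. The right side involves only $\Gamma_1,\dots,\Gamma_{q-1}$ and the coefficients of $H_j$, so it is regular there. This is a contradiction.
\end{proof}

\subsection{Invariant curves}

The remaining case needs one fact about a scalar equation, also proved in the Appendix.

\begin{proposition}\label{prop:scalar}
Let $d=1$, $n\ge3$ and $2\le r\le n$. Consider the systems
\begin{equation}\label{eq:scalar}
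Q(\partial_t)Y=cY^2,\qquad \dot y_l=\lambda_ly_l\quad(r<l\le n),
\end{equation}
with $Q$ monic of degree $r$ and state $(Y,\dots,Y^{(r-1)},y_{r+1},\dots,y_n)$. In this $(2n+1)$-dimensional family of pairs, the thin points at which $c\ne0$ and $Y,y_{r+1},\dots,y_n$ are all nonconstant form a set of dimension at most $n+1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:jou}]
By Proposition~\ref{prop:curve} and minimality, $d=1$ and every admissible pair has $I=[n]$.

\medskip\noindent\emph{Case 1: $n=2$.}
The closure of $\{f\}\times V$ over $\overline\Q$ is a hypersurface $F=0$ and a component of the thin locus. The irreducible polynomial $F$ is homogeneous in the coefficients and involves $x$. Let $v=v_0+v_1$ be the derivation defined by \eqref{eq:system}, and write $F=F_0+F_1+\cdots$, where subscripts denote degree in $u$. Invariance gives $vF=(K_0+K_1)F$, with $K_0$ linear in $(b,\lambda)$ and $K_1$ linear in $u$, both with coefficients in $\C[x]$.

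The zero set of $F_0$ is a union of admissible sets $X_{[2],L'}$, so $F_0$ is a nonzero polynomial in $\lambda$ alone. Hence $K_0=0$ and $v_0F_1=K_1F_0$. Substituting $b_l=-\lambda_lx_l$ gives $K_1=0$. Thus $vF=0$, and the first $F_q$ that involves $x$ is a first integral of $v_0$. A diagonal system with rationally independent eigenvalues has no such polynomial integral.

\medskip\noindent\emph{Case 2: some $a\in S_j$ has $a_j\ge2$.}
Take an arrow $j\to l$, realized by $a'\in S_l$. Put $x_j=1+\eps y_j$, and $x_i=1+\eps^3y_i$ for $i\ne j$. Apply Lemma~\ref{lem:transfer} to
\[
\eps^{-2}(x^a-1-a_j\eps y_j)\,\partial_{y_j},\qquad \eps^{-1}(x^{a'}-1)\,\partial_{y_l}.
\]
At $\eps=0$, (D3) gives a thin solution, with $y_j$ nonconstant, of a system containing the equations
\[
\dot y_j=b_j+\lambda_jy_j+u_1y_j^2,\qquad \dot y_l=b_l+\lambda_ly_l+u_2y_j,\qquad u_1u_2\ne0.
\]
The function $y_j$ has a simple pole at a finite complex time, and $y_l$ has a logarithmic branch point there. So $y_l$ is transcendental over $\C(y_j)$, contradicting $d=1$.

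\medskip
Assume now that neither case applies. A \emph{cycle} is a cyclic list of $r\ge1$ distinct indices, with one monomial chosen from each of their equations that involves the preceding variable. By strong connectivity, some cycle contains a nonlinear monomial. Take a shortest such cycle and label it $1,\dots,r$.

Its $j$th monomial is $x_{j-1}^{\nu_j}$ times a monomial in $x_{r+1},\dots,x_n$, where $j-1$ is read modulo $r$. Indeed, if it involved a second variable of the cycle, it would be nonlinear and would close a shorter cycle. In the next two cases we restrict the family of Lemma~\ref{lem:transfer} to $b=0$, and work near $y=\mathbf 1$ and a nonzero $\lambda^0\in L$. Lemma~\ref{lem:linear} shows that (D3) still applies.

\medskip\noindent\emph{Case 3: all $\nu_j$ equal $1$.}
Some outside variable, say $x_n$, occurs in the chosen monomials. Put $x_l=1+\eps y_l$ for $r<l<n$, and $x_l=y_l$ otherwise. At $\eps=0$ we obtain a thin solution, with no coordinate identically zero, satisfying
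\[
\dot y_j=\lambda_jy_j+u_jy_n^{\beta_j}y_{j-1}\quad(j\le r),\qquad \dot y_n=\lambda_ny_n,
\]
where $\lambda_nu_1\cdots u_r\ne0$ and $\sum\beta_j>0$. Each $y_j$ is entire and algebraic over $\C(e^{\lambda_nt})$, so it is a Laurent polynomial in a root of $e^{\lambda_nt}$. Measuring degrees in powers of $e^{\lambda_nt}$, the equations give $\deg y_j\ge\beta_j+\deg y_{j-1}$. Summing around the cycle gives a contradiction.

\medskip\noindent\emph{Case 4: some $\nu_j$ is at least $2$.}
Then $r\ge2$, and we may assume that $\nu=\nu_1\ge2$. Put $x_r=1+y_r$, $x_l=1+\eps y_l$ for $l<r$, and $x_l=1+\eps^2y_l$ for $l>r$. Subtract $1$ from each chosen monomial and divide all but the first by $\eps$. At $\eps=0$, after rescaling the $u_j$, we obtain
\[
\dot y_1=\lambda_1y_1+u_1\big((1+y_r)^\nu-1\big),\qquad \dot y_j=\lambda_jy_j+u_jy_{j-1}\quad(2\le j\le r),
\]
together with $\dot y_l=\lambda_ly_l$ for $l>r$. By (D3), the thin locus is large at a nearby point with $u_1=0$ and $u_2\cdots u_r\ne0$. Fix these values of $u_2,\dots,u_r$.

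Since the $\lambda_j$ are distinct, setting $Y=y_r$ and $Q(\theta)=\prod_{j\le r}(\theta-\lambda_j)$ identifies the family locally with \eqref{eq:scalar}, with $(1+Y)^\nu-1$ in place of $Y^2$. The change of state is linear. Let $X'$ be the set on which $c=0$ and the suitably ordered roots of $Q$, followed by $\lambda_{r+1},\dots,\lambda_n$, form a point of $L$. It is irreducible of dimension $n+1$, so it has codimension $k$ in $\{c=0\}$. By Lemma~\ref{lem:linear}, the nearby thin points with $c=0$ lie in $X'$. Hence the thin locus is large along all of $X'$.

The substitution $(Q,c,Y)\mapsto(Q+c\nu/\eps,\,c/\eps,\,\eps Y)$ preserves $X'$ and replaces the nonlinearity by $\eps^{-2}((1+\eps Y)^\nu-1-\nu\eps Y)$. This tends to $\binom\nu2Y^2$. By (D2), the thin locus of \eqref{eq:scalar} has a component of dimension at least $n+2$ through a general point of $X'$. By Lemma~\ref{lem:linear}, this component is not contained in $\{c=0\}$. Its general point satisfies the conditions of Proposition~\ref{prop:scalar}, which gives the final contradiction.
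\end{proof}

\section{Independence of Trajectories}\label{sec:pairs}

We use the following known result. It combines Jaoui's minimality criterion with the trichotomy theorem of Hrushovski and Sokolovi\'c; see \cite[Theorem D, Fact 1.4.3, and Sections 5.1 and 5.4]{Ja}.

\begin{theorem}[\cite{Ja}]\label{thm:jaoui}
Consider finitely many polynomial vector fields on $\C^n$, $n\ge2$. Suppose that each has finitely many equilibria, one of them with $\Q$-linearly independent eigenvalues, and has no irreducible invariant subvariety of dimension strictly between $0$ and $n$. Then any $r$ nonconstant solutions of these fields generate a field of transcendence degree $rn$ over $\C$, unless two of them generate a field of transcendence degree $n$.
\end{theorem}

All generic fields are conjugate under automorphisms of $\C$, and so are all generic families with the same size and bifurcation parameters. The hypotheses above, and the existence of relations among solutions, are statements about equilibria and invariant subvarieties. They are preserved by such automorphisms, so we may choose one member $f$ of the family conveniently.

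Consider triples $(f,\bar x,\mu)$, where $f(\bar x)=0$ and $\mu$ is the ordered spectrum at $\bar x$. Near $u=0$, $\bar x=\mathbf 1$, $\mu^*=(0,1,\dots,n-1)$, they form a smooth variety of dimension $N$ with coordinates $(u,\bar x,\mu)$. Choose these coordinates real and algebraically independent, with the signs of $u$ required by Lemma~\ref{lem:positive} for $(i,j)=(1,2)$. Since $\bar x$ is nondegenerate, $\bar x$ and $\mu$ are algebraic over the coefficients of $f$. So $f$ is generic, and Theorem~\ref{thm:jaoui} applies by Theorem~\ref{thm:jou}.

Let $f_\sigma$ be the field obtained by replacing the coordinate $\mu_1$ with $\sigma$. Its coefficients are algebraic functions of $\sigma$ over $F_0=\overline{\Q(u,\bar x,\mu_2,\dots,\mu_n)}$, analytic at $0$. Since $\mu_1$ is transcendental over $F_0$, numbers algebraic over the coefficients of $f$ can be regarded as algebraic functions of $\sigma$ and expanded in Puiseux series at $0$.

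By Lemma~\ref{lem:positive}, $\pi_1\cdot D^2f_0(\bar x)(r_1,r_1)>0$, so $f_0$ has a nondegenerate saddle-node at $\bar x$. Consequently, for small $\sigma\neq0$, the field $f_\sigma$ has exactly one other equilibrium near $\bar x$, and its small eigenvalue is $-\sigma+O(\sigma^2)$.

\begin{lemma}\label{lem:fold}
\begin{enumerate}
\item[(i)] Any $N-1$ coefficients of $f$, together with $\mu_1$, are algebraically independent over $\Q$.
\item[(ii)] Any $N-1$ coefficients of $f_0$ are algebraically independent over $\Q$.
\item[(iii)] The point $\bar x$ is the only degenerate equilibrium of $f_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A tangent vector to the variety of triples at $\sigma=0$ is determined by a pair $(g,\delta x)\in E\times\C^n$ with $g(\bar x)+J\delta x=0$. The possible $g$ form the hyperplane $\pi_1\cdot g(\bar x)=0$. Its equation involves every coefficient of $g$, because $\pi_1$ and $\bar x$ have no zero entry. If $g=0$, then $\delta x$ is a multiple of $r_1$, and along this direction $\delta\mu_1\ne0$ by the saddle-node condition. So $\mu_1$ and any $N-1$ coefficients are local coordinates. The triples for $f$ and $f_0$ have transcendence degrees $N$ and $N-1$, which gives (i) and (ii).

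Let $x'$ be a degenerate equilibrium of $f_0$, with left null vector $\pi'$. Applying any derivation $\delta$ of $\C$ to $f_0(x')=0$ gives $\pi'\cdot(\delta f_0)(x')=0$, and the same holds for $(\bar x,\pi_1)$. By (ii), the fields $\delta f_0$ span a hyperplane of $E$. Hence the functionals $\pi'\cdot g(x')$ and $\pi_1\cdot g(\bar x)$ are proportional. Testing them on $\partial_{x_j}$ and $x_j\partial_{x_j}$ gives $x'=\bar x$.
\end{proof}

The next lemma controls solutions that escape to infinity.

\begin{lemma}\label{lem:pole}
Let $g_z$ be a power series with values in $E$, and let $\theta\in\C$. Suppose that a vector $y(z)$ of Puiseux series satisfies $\theta zy'=g_z(y)$, and that $y_j$ has a pole. Then the coefficients of $g_0$ other than $b_j$ are algebraically dependent over $\Q(\theta)$.
\end{lemma}

\begin{proof}
Discard the variables that vanish identically, their equations, and the monomials containing them. For the remaining $n'$ variables, write $y_l=c_lz^{w_l}+\cdots$ with $c_l\ne0$. The lowest order in equation $l$ gives
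\[
\sum_{a\in T_l}\tilde g_{l,a}\,c^a=0.
\]
Here $T_l$ is the nonempty set of remaining exponents in $S_l$ that minimize $a\cdot w$, and the $\tilde g_{l,a}$ are the coefficients of $g_0$ with $\lambda_l$ replaced by $\lambda_l-\theta w_l$. Since $e_j\in S_j$ and $w_j<0$, the coefficient $b_j$ does not appear.

These equations are preserved by $c_l\mapsto\rho^{w_l}c_l$, so we may assume that $c_j=1$. They then express $n'$ different coefficients in terms of the others, of $\theta$, and of only $n'-1$ further numbers. This gives the dependence.
\end{proof}

By Theorem~\ref{thm:jaoui}, the following proposition completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:pairs}
Let $x$ and $y$ be nonconstant solutions of members $f$ and $\tilde f$ of a generic family. If $y$ is algebraic over $\C(x)$, then $\tilde f=f$ and $y=x$.
\end{proposition}

\begin{proof}
Let $\Phi(\xi)$ be the formal linearization of $f$ at $\bar x$, and let $\Gamma(z)=\Phi(ze_1)$ be the first separatrix. By Theorem~\ref{thm:jou}, both $x$ and $\Gamma$ are Zariski dense. So $x\mapsto\Gamma$ embeds $\C(x)$ as a differential field into the Puiseux series, with derivation $\mu_1z\,d/dz$. The embedding extends to algebraic extensions, and we identify $y$ with its image. If $y$ has no pole, then $y(0)$ is an equilibrium of $\tilde f$. The first nonconstant term of $y$ then shows that this equilibrium has an eigenvalue $\rho\mu_1$, with $\rho$ a positive rational number.

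\medskip\noindent\emph{Part 1: the sources agree.}
The number $\mu_1$ is algebraic over the coefficients of $\tilde f$. This follows from the last remark if $y$ has no pole, and from Lemma~\ref{lem:pole} if it has one. By Lemma~\ref{lem:fold}(i), a bifurcation parameter of $f$ is algebraic over $\mu_1$ and the other coefficients of $f$. If $\tilde f\ne f$, these two facts contradict the genericity of the family.

\medskip\noindent\emph{Part 2: $y$ lies on the same separatrix.}
Now $\tilde f=f$. By Lemmas~\ref{lem:fold}(i) and~\ref{lem:pole}, $y$ has no pole. The equilibrium $y(0)$ defines a Puiseux series $x'(\sigma)$ of equilibria of $f_\sigma$, with eigenvalue $\rho\sigma$. By Lemma~\ref{lem:fold}(ii) and Lemma~\ref{lem:pole} with $\theta=0$, this series has no pole. By Lemma~\ref{lem:fold}(iii), $x'(0)=\bar x$.

Since $\rho>0$, it is not the second equilibrium of the saddle-node, so $y(0)=\bar x$. The components of $\xi=\Phi^{-1}(y)$ satisfy $\mu_1z\xi_l'=\mu_l\xi_l$, and the eigenvalues are rationally independent. Hence $y=\Gamma(c_1z)$ for some $c_1\ne0$.

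\medskip\noindent\emph{Part 3: extension to a symmetry.}
Let $W$ be the Zariski closure of $(\Gamma(z),\Gamma(c_1z))$. It is invariant of dimension $n$, and its first projection is \'etale at this generic point. By Hensel's lemma, there is a unique $\Theta\in\C((\xi_1))[[\xi_2,\dots,\xi_n]]^n$ with $(\Phi,\Theta)\in W$ and $\Theta(\xi_1e_1)=\Gamma(c_1\xi_1)$. Invariance and \'etaleness give $\sum\mu_l\xi_l\partial_{\xi_l}\Theta=f(\Theta)$.

So the $l$th component of $\Phi^{-1}\circ\Theta$ is an eigenfunction of this derivation with eigenvalue $\mu_l$, and therefore equals $c_l\xi_l$ for a constant $c_l$. Thus $T=\Phi\circ\diag(c_l)\circ\Phi^{-1}$ is an algebraic power series at $\bar x$, and
\begin{equation}\label{eq:sym}
T(\Gamma(z))=\Gamma(c_1z),\qquad \pi_2^T\,DT(\bar x)=c_2\pi_2^T .
\end{equation}

\medskip\noindent\emph{Part 4: $c_1=1$.}
Suppose not. By Eisenstein's theorem, the coefficients of $T$ and the numbers $c_1^{\pm1}$, $c_2$, $(c_1-1)^{-1}$ lie in a finitely generated ring. By the Nullstellensatz, we may specialize them to $\overline{F_0(\mu_1)}$ while keeping \eqref{eq:sym} and $c_1\ne0,1$. They become algebraic functions of $\sigma$, all regular on one interval $0<\sigma<\sigma_0$.

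Take the coefficient of $z^q$ in \eqref{eq:sym} and apply $\pi_2$. For large $q$, this shows that $(c_1^q-c_2)\,\pi_2\cdot\Gamma_q$ is regular at $\sigma=\mu_2/q$. By Lemma~\ref{lem:positive}, $\pi_2\cdot\Gamma_q$ has a pole there. Hence $c_2=c_1^q$ at $\sigma=\mu_2/q$, for every large integer $q$.

Regard $c_1,c_2$ as algebraic functions of the large real variable $q=\mu_2/\sigma$, and put $\Lambda(q)=q\log c_1-\log c_2$. This function has a convergent expansion in fractional powers of $q$ and in $\log q$, and $\Lambda''(q)\to0$. At large integers its values lie in $2\pi i\mathbb Z$, so its second differences eventually vanish. Therefore $\Lambda(q)=2\pi i(\alpha q+\beta)$ with $\alpha,\beta\in\mathbb Z$, first at large integers and then, by the expansion, identically.

After changing the branches of the logarithms, $\Lambda=0$. Differentiating this identity shows that $\log c_1$ is algebraic. The logarithm of a nonconstant algebraic function is transcendental, so $c_1$ is constant. Then $\log c_2=q\log c_1$ is algebraic, hence constant, and $\log c_1=0$. This contradicts $c_1\ne1$. We conclude that $y=x$.
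\end{proof}

\section{Examples}\label{sec:examples}

\noindent\textbf{Duffing equation.} Eliminating $x_2$ from
\[
\dot x_1=b_1+\lambda_1x_1+u_1x_2,\qquad \dot x_2=b_2+\lambda_2x_2+u_2x_1+u_3x_1^3
\]
and rescaling gives $\ddot Y+\delta\dot Y-\beta Y+Y^3=F$. The change of state is affine. So for algebraically independent $(\delta,\beta,F)$, distinct nonconstant solutions and their first derivatives are algebraically independent. The example also shows that our standing assumption cannot simply be dropped. Without the damping terms the energy is conserved, and without the forcing terms $Y$ and $-Y$ are both solutions.

\medskip\noindent\textbf{Lorenz 3D.} Adding a constant to each equation of the Lorenz system gives the monomials
\[
\{1,x_1,x_2\},\qquad\{1,x_1,x_2,x_1x_3\},\qquad\{1,x_3,x_1x_2\}.
\]
For almost every choice of the ten coefficients, no limit cycle or other nonconstant trajectory lies on an algebraic surface. In this family, a near degeneracy like the one in \cite[Figure 1]{STW} is therefore generically never exact. The unforced pattern has an invariant axis and is not covered.

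\medskip\noindent\textbf{Lorenz 96.} For $n\ge4$, consider
\[
\dot x_j=b_j+\lambda_jx_j+u_jx_{j-1}x_{j+1}+u_j'x_{j-1}x_{j-2},\qquad j\in\mathbb Z/n,
\]
with generic site-dependent coefficients. Here $s=4$. Five distinct snapshots of any nonconstant trajectory, with exact velocities and a starting time outside a discrete set, identify the system among all models in the dictionary with at most four terms per equation. The number five depends neither on $n$ nor on the degree $p\ge2$.

\section{Conclusion}\label{sec:conclusion}

For generic damped and forced systems, sparse coercivity along all nonconstant trajectories is decided by the pattern, apart from a discrete set of starting times. One nonlinear term and strong connectivity are enough to remove every algebraic relation within a trajectory, between trajectories, and between sources. The number of snapshots needed is then the least that linear algebra allows. We have not treated patterns that lack some damping or forcing terms, or coefficients tied together by physical constraints. Lower bounds on the coercivity constant, which govern recovery from noisy data, also remain to be found.

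\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:algebraic}]
\emph{Part 1: normal form.}
Work in the family \eqref{eq:zoom} with $b=0$. Take as base point $u=0$, $\eps=0$, a very general $\lambda\in\tL$, and the indicator vector $y=\mathbf 1_I$. By Lemma~\ref{lem:distinct}, $(\mu,u,\eps,\zeta)$ are local coordinates, where $\mu$ now ranges over $\C^n$. The thin locus is large at the base point. By Lemma~\ref{lem:linear}, its slice $\eps=0$ lies in the manifold
\[
\mu\in\tL,\qquad \zeta_l=0\quad(l\notin I),
\]
which has codimension $k$. So the thin locus is large at all nearby points of this manifold.

Choose a nearby generic point $(\mu^0,u^0)$ of $\mathcal P$ over $\overline\Q$, and fix $u=u^0$. In the variables $(\mu,\eps,\zeta)$, the thin locus has a formal branch of codimension at most $k$ at $(\mu^0,0,\mathbf 1_I)$. Let $(\mathcal O,\mathfrak m)$ be its complete local domain.

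The Poincar\'e--Dulac procedure gives a formal change of variables $y=\Phi(\xi;\mu)$, with coefficients holomorphic at $\mu^0$, that takes the system with $\eps=1$ to $\dot\xi_l=\mu_l\xi_l+R_l(\xi;\mu)$. Here $R_l$ contains only monomials $\xi^\kappa$ with $|\kappa|\ge2$ and $\kappa\cdot\mu^0=\mu_l^0$. For general $\eps$, use $\Phi^\eps(\xi)=\eps^{-1}\Phi(\eps\xi)$ and $R^\eps(\xi)=\eps^{-1}R(\eps\xi)$. Let $v$ be the vector field and $A$ the initial state in the coordinates $\xi$. Then $(\mu,\eps,A)$ are formal coordinates on the family.

\medskip\noindent\emph{Part 2: equations of the branch.}
Let $F\in\mathcal O[y]$ vanish along the solution. Decompose $F\circ\Phi^\eps=\sum_\chi F_\chi$ according to the eigenvalues $\chi$ of $\sum\mu_l^0\xi_l\partial_{\xi_l}$. Modulo any power of $\mathfrak m$, the sum is finite and $v-\chi$ acts nilpotently on $F_\chi$. So $F_\chi$ is obtained from $F\circ\Phi^\eps$ by applying a polynomial in $v$, modulo that power. It follows that each $F_\chi$ vanishes along the solution $\xi(t)$.

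Since $\mu^0$ is very general, $F$ therefore vanishes on the formal map
\[
(\theta,t)\longmapsto\Phi^\eps\big(e^{\theta_1}\xi_1(t),\dots,e^{\theta_n}\xi_n(t)\big),\qquad\theta\in\tL.
\]
The polynomials $F$ define a variety of dimension at most $d$ over the fraction field of $\mathcal O$. Hence the vectors $(\theta_lA_l)_l$, $\theta\in\tL$, together with $v(A)$, span at most $d$ dimensions. The $A_l$ with $l\in I$ are units, so the vectors with $\theta\in L$ already span $d$ dimensions. We obtain
\begin{equation}\label{eq:branch}
A_l=0\quad(l\notin I),\qquad \big(\mu_l+R_l^\eps(A;\mu)/A_l\big)_{l\in I}\in L.
\end{equation}
These $k$ equations have independent differentials. By dimension, they define the branch exactly, so all their formal solutions are thin.

Set $A_l=0$ and $\mu_l=\mu_l^0$ for $l\notin I$, and solve $\mu_l+R^\eps_l(A;\mu)/A_l=\mu_l^0$ for $l\in I$. This gives a thin point with coordinates in $\C[A_l^{\pm1}:l\in I][[\eps]]$.

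\medskip\noindent\emph{Part 3: removing the amplitudes outside $B$.}
For $l\in I\setminus B$, substitute $A_l=\sigma^{m_l}$. Choose the positive integers $m_l$ in a common interval $[M,2M)$, with $m_{l'}>m_l$ whenever $\varphi_{l'}<\varphi_l$. We claim that every nonzero term $A^\kappa/A_l$ of $R_l/A_l$, $l\in I$, becomes divisible by $\sigma$.

Since $\kappa\cdot\varphi=\varphi_l\le1$ and $|\kappa|\ge2$, the monomial $A^\kappa$ has a factor outside $B$. This settles the case $l\in B$. Let $l\notin B$. If there are at least two such factors, the exponent of $\sigma$ is at least $2M-m_l>0$. If there is exactly one, say $A_{l'}$, then there is also a factor in $B$. In that case $\varphi_{l'}<\varphi_l$, so $m_{l'}>m_l$. This proves the claim.

We may therefore set $\sigma=0$. Then $\mu=\mu^0$, and the thin solution becomes
\[
y(t)=\eps^{-1}\Psi\big((\eps A_le^{\mu_l^0t})_{l\in B}\big).
\]
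Take polynomials $F_\alpha$ of degree at most $p$ for which the series $F_\alpha\circ\Psi$ are linearly independent over $\C$. After a linear change, these series have distinct lowest monomials in a graded order. The $\mu_l^0$, $l\in B$, are rationally independent. So the lowest term of the Wronskian of the functions $F_\alpha(\eps y(t))$ is a nonzero multiple of a nonzero Vandermonde determinant.

By thinness, there are at most $h(p)=O(p^d)$ such polynomials. Hence the components of $\Psi$ have transcendence degree $d$, and each $H_j$ is algebraic. The relations are linear conditions on their coefficients, so they descend to the function field of $\mathcal P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
Rescale $Y$ so that $c=1$. We show that $(Q,\lambda_{r+1},\dots,\lambda_n)$ lies in a countable union of varieties of dimension at most $r-1$, and that for each of its values there are finitely many $Y$ up to time translation. Restoring $c$, the dimension is then at most $(r-1)+1+(n-r)+1=n+1$.

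\medskip\noindent\emph{Part 1: $Y$ is meromorphic.}
The field $\C(Y,\dot Y,\dots)$ is the function field of a smooth projective curve, on which $\partial_t$ is a nonzero rational vector field. At a point where this vector field does not vanish, some root $t^{1/e}$ of local time is a coordinate, and $Y$ is a Puiseux series in $t$.

If $Y$ is bounded there, it has no fractional exponent, since the least one would leave an uncancelled term in $Y^{(r)}$. Otherwise, the leading terms give
\[
Y=\sum_{\rho\ge0}Y_\rho t^{\rho-r},\qquad Y_0=(-1)^rC,\qquad C=r(r+1)\cdots(2r-1).
\]
For $\rho>0$, the equation expresses
\[
\Big(\prod_{j=r}^{2r-1}(\rho-j)-2Y_0\Big)Y_\rho
\]
as a polynomial in $Q$ and the earlier coefficients. The product has absolute value less than $2C$ for $0<\rho<3r$, and greater than $2C$ for $\rho>3r$. So the factor in parentheses can vanish only at $\rho=3r$. Again no fractional exponent occurs, and the series is determined by $Q$ and $\eta=Y_{3r}$.

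Thus $e=1$ everywhere, and $\partial_t$ is holomorphic on the curve. Consequently $Y$ is elliptic, rational in some $e^{\omega t}$, or rational in $t$. At a zero of $\partial_t$, differentiation does not increase the order of a pole, so $Y$ is finite there, with value $Y_*\in\{0,Q(0)\}$. In particular, $Y$ has a pole at a finite time.

\medskip\noindent\emph{Part 2: the parameters are special.}
Suppose that $Y$ is elliptic. Its residue $Y_{r-1}$ is the same polynomial in $Q$ at every pole, so this polynomial vanishes at $Q$. It is not the zero polynomial. Indeed, for $Q(\theta)=\prod_{j=r}^{2r-1}(\theta-j)$ there is the solution
\[
Y=C\Big(\frac{e^t}{1-e^t}\Big)^r,
\]
whose residue is $(-1)^rC$. (For $r=2$ this is the wave of \cite{AZ}.)

If $Y$ is rational in $t$, its decay to $Y_*$ at infinity gives $Q(0)=2Y_*$, so $Q(0)=0$.

If $Y$ is rational in $e^{\omega t}$, its behavior at the two ends gives nonzero exponents $\theta_1,\theta_2\in\mathbb Z\omega$, with negative ratio, such that $Q(\theta_1),Q(\theta_2)\in\{0,2Q(0)\}$. Since $r\ge2$ and $0,\theta_1,\theta_2$ are distinct, these are two independent linear conditions on polynomials of degree at most $r$. So $(Q,\theta_1)$ lies in a countable union of varieties of dimension at most $r-1$.

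Finally, if $r<n$, each $e^{\lambda_lt}$ is algebraic over the function field. This forces the last case, with $\lambda_l\in\Q\theta_1$. The first assertion follows.

\medskip\noindent\emph{Part 3: finiteness.}
Fix the parameters, and suppose that infinitely many values of $\eta$ give thin solutions. Then $\eta$ is free in the recursion, and $Y_\rho$ is a polynomial in $\eta$ of degree at most $\rho/(3r)$. The rank conditions defining thinness can be read from Laurent coefficients, so they hold for all $\eta$.

Put $\eta=\sigma^{-3r}$ and let $\sigma\to0$. The series $\sigma^rY(\sigma t)$ tends to a formal solution
\[
Z=t^{-r}\big(Y_0+t^{3r}+\cdots\big)\in t^{-r}\C[[t^{3r}]]
\]
of $Z^{(r)}=Z^2$. If $r<n$, then also $(e^{\lambda_n\sigma t}-1)/(\lambda_n\sigma)\to t$. The rank conditions pass to the limit. So $Z$ and its derivatives have transcendence degree one, and if $r<n$ then $Z$ is algebraic over $\C(t)$. By Part 1, $Z$ is the expansion of a meromorphic function that is rational or periodic.

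Suppose that $Z$ is rational. Each polar part is $Y_0(t-t_\alpha)^{-r}$ and $Z(\infty)=0$, so $Z$ is the sum of these terms. The leading order of the equation at infinity allows only one pole. This contradicts the presence of the term $t^{2r}$.

So $Z$ is periodic. Its nonzero discrete group of periods is stable under rotation by $2\pi/(3r)$, which forces $3r\le6$. Then $r=2<n$, and the nonconstant periodic function $Z$ is algebraic over $\C(t)$. This is impossible.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} M.~J. Ablowitz and A.~Zeppetella, \emph{Explicit solutions of Fisher's equation for a special wave speed}, Bull. Math. Biol. 41 (1979).

\bibitem{Ba} D.~Baron, M.~F. Duarte, M.~B. Wakin, S.~Sarvotham and R.~G. Baraniuk, \emph{Distributed compressive sensing}, arXiv:0901.3403.

\bibitem{BHOT} N.~Boull\'e, D.~Halikias, S.~E. Otto and A.~Townsend, \emph{A zero-one law for one-shot system identification}, arXiv:2607.15832.

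\bibitem{BPK} S.~L. Brunton, J.~L. Proctor and J.~N. Kutz, \emph{Discovering governing equations from data by sparse identification of nonlinear dynamical systems}, Proc. Natl. Acad. Sci. USA 113 (2016).

\bibitem{CBK} C.~Casolo, S.~Becker and N.~Kilbertus, \emph{Identifiability challenges in sparse linear ordinary differential equations}, arXiv:2506.09816.

\bibitem{CP} S.~C. Coutinho and J.~V. Pereira, \emph{On the density of algebraic foliations without algebraic invariant sets}, J. Reine Angew. Math. 594 (2006).

\bibitem{Er} A.~Eremenko, \emph{Meromorphic traveling wave solutions of the Kuramoto--Sivashinsky equation}, J. Math. Phys. Anal. Geom. 2 (2006).

\bibitem{FJM} J.~Freitag, R.~Jaoui and R.~Moosa, \emph{When any three solutions are independent}, Invent. Math. 230 (2022).

\bibitem{Ja} R.~Jaoui, \emph{On the density of strongly minimal algebraic vector fields}, arXiv:2301.06362.

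\bibitem{Jo} J.-P. Jouanolou, \emph{\'Equations de Pfaff alg\'ebriques}, Lecture Notes in Math. 708, Springer, 1979.

\bibitem{LS} A.~Lins Neto and M.~G. Soares, \emph{Algebraic solutions of one-dimensional foliations}, J. Differential Geom. 43 (1996).

\bibitem{Mo} J.~Moser, \emph{Convergent series expansions for quasi-periodic motions}, Math. Ann. 169 (1967).

\bibitem{STW} H.~Schaeffer, G.~Tran and R.~Ward, \emph{Learning dynamical systems and bifurcation via group sparsity}, arXiv:1709.01558.

\bibitem{STW2} H.~Schaeffer, G.~Tran and R.~Ward, \emph{Extracting sparse high-dimensional dynamics from limited data}, SIAM J. Appl. Math. 78 (2018).

\bibitem{Sh} Z.~Shumaylov, P.~Zaika, P.~Scholl, G.~Kutyniok, L.~Horesh and C.-B. Sch\"onlieb, \emph{When is a system discoverable from data? Discovery requires chaos}, arXiv:2511.08860.

\bibitem{TW} G.~Tran and R.~Ward, \emph{Exact recovery of chaotic systems from highly corrupted data}, Multiscale Model. Simul. 15 (2017).

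\end{thebibliography}

\end{document}
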